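\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\Ar}{\mathbf A^r_\beta}
\newcommand{\Wab}{\mathbf W^{a,b}_{A_\beta}}
\newcommand{\ro}{\varrho_m^o}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\title{Sampling recovery on bounded domains for classes with a structural condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of a function on a bounded domain $\Omega\subset\R^d$ from $m$ values taken in $\Omega$. The function is assumed to have a trigonometric expansion whose coefficients obey $\ell_\beta$ bounds, $0<\beta\le1$, on dyadic cubic or hyperbolic layers. On the torus the optimal power of $m$ is known. We show that on a domain it depends on the dimension and on the boundary. In $L_p$, $2\le p\le\infty$, the periodic exponent persists on all Lipschitz domains in the plane and on all $C^{1,1}$ domains in $\R^3$. For small $\beta$ it fails on some domains of each lower H\"older regularity, and for $d\ge4$ it fails on every $C^{1,1}$ domain, including the ball. For the classes defined by cubic layers we find the exact exponent for the worst Lipschitz domain when $2\le p\le\infty$, and for each $C^{1,1}$ domain when $p=\infty$. All rates are up to factors $m^{\varepsilon}$. The extremal rough domains are built from Behrend's sets without arithmetic progressions.
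\end{abstract}

{\it Keywords and phrases}: Sampling recovery, structural condition, Lipschitz domain, Behrend set.

{\it MSC classification:} Primary 41A25; Secondary 41A63, 42A10, 65J05.

\section{Introduction}\label{I}

The present paper continues the work of Temlyakov \cite{T1,T2} and of Solodov and Temlyakov \cite{ST} on classes defined by the number of large coefficients in an expansion. A survey of the area is given in \cite{DT}. The main conclusion of those papers is that such a structural condition raises the rate of sampling recovery by an arbitrarily large power, provided that the expansion is in a uniformly bounded Riesz system. Our goal is to find out what remains of this gain for trigonometric expansions when the function is available only on a domain.

The letters $C,c$ stand for positive constants independent of $m$ and of the function being recovered. We write $X_m\ll Y_m$ if $X_m\le CY_m$, and $X_m\lessapprox Y_m$ if $X_m\ll m^\varepsilon Y_m$ for every $\varepsilon>0$. The relation $X_m\approx Y_m$ means $X_m\lessapprox Y_m\lessapprox X_m$.

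Throughout, $d\ge2$ and $\Omega$ is a compact subset of $(-\pi,\pi)^d$ with the Lebesgue measure. For a class $\bF$ of continuous functions put
$$
\ro(\bF,L_p(\Omega)):=\inf_{\xi^1,\dots,\xi^m\in\Omega}\ \inf_{\mathcal M}\ \sup_{f\in\bF}\|f-\mathcal M(f(\xi^1),\dots,f(\xi^m))\|_{L_p(\Omega)},
$$
where $\mathcal M:\mathbb C^m\to L_p(\Omega)$ is arbitrary.

We consider the two kinds of classes discussed in \cite{ST}. Let $0<\beta\le1$ and $f=\sum_{k\in\Z^d}a_ke^{i(k,x)}$. The class $\Ar$, $r>0$, is given by the conditions
$$
\Bigl(\sum_{[2^{j-1}]\le\|k\|_\infty<2^j}|a_k|^\beta\Bigr)^{1/\beta}\le2^{-rj},\qquad j=0,1,\dots .
$$
For a vector $s$ with nonnegative integer coordinates let $\rho(s)$ be the set of $k$ with $[2^{s_i-1}]\le|k_i|<2^{s_i}$ for all $i$. The class $\Wab$, $a>0$, $b\in\R$, is given by
$$
\Bigl(\sum_{\|s\|_1=j}\ \sum_{k\in\rho(s)}|a_k|^\beta\Bigr)^{1/\beta}\le2^{-aj}\max(j,1)^{(d-1)b},\qquad j=0,1,\dots .
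$$
To treat them together we always set
$$
r=ad,\qquad \sigma:=1/\beta-1,\qquad \gamma:=\sigma+a+1/p .
$$
On the torus both classes can be recovered in $L_p$, $2\le p<\infty$, with error $m^{-\gamma}$ up to logarithmic factors (\cite{T2}, \cite[Theorem 1.3]{ST}). We call $\gamma$ the periodic exponent. The term $\sigma$ is the gain due to the structural condition.

On $\Omega$ those theorems do not apply. The exponentials do not satisfy the lower Riesz inequality there, and the coefficients are not even determined by $f|_\Omega$. We show that the rate itself can change. For $0<\alpha\le2$ we work with $\alpha$-regular domains (Definition \ref{D1}). They include the closures of $C^{0,\alpha}$ domains if $\alpha\le1$ and of $C^{1,\alpha-1}$ domains if $\alpha>1$. Thus $\alpha=1$ corresponds to Lipschitz domains and $\alpha=2$ to $C^{1,1}$ domains. Put
\begin{align*}
\gamma_1(\alpha)&:=\frac{\sigma+r+d/p}{d-1}+\sigma\Bigl(1-\frac1\alpha\Bigr),\\
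\gamma_2(\alpha)&:=\frac1p+\frac{\alpha(\sigma+1/p)+r\max(\alpha,1)}{d-1}.
\end{align*}
The main results, proved in Section \ref{N}, are as follows. The first one says when the periodic exponent survives.

\begin{Theorem}\label{MT1}
Let $0<\alpha\le2$, $2\le p\le\infty$, and let $\bF$ be $\Wab$ or $\Ar$.

{\rm(i)} If $\alpha\ge d-1$, then on every $\alpha$-regular domain
$$
\ro(\bF,L_p(\Omega))\approx m^{-\gamma}.
$$

{\rm(ii)} If $\alpha<d-1$, then there is an $\alpha$-regular domain, depending only on $\alpha$ and $d$, on which
$$
\ro(\bF,L_p(\Omega))\gtrapprox m^{-\gamma_2(\alpha)}.
$$
Here $\gamma_2(\alpha)<\gamma$ for all sufficiently small $\beta$. If $\alpha=2$ and $d\ge4$, the bound holds on every $2$-regular domain.
\end{Theorem}

In particular, for $d\ge4$ no smoothness of the boundary restores the periodic exponent for all $\beta$. The next two theorems give the exponents which replace it.

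\begin{Theorem}\label{MT2}
Let $2\le p\le\infty$ and
$$
\Gamma:=\min\Bigl\{\sigma+\frac rd+\frac1p,\ \frac{\sigma+r+d/p}{d-1}\Bigr\}.
$$
Then $\ro(\Ar,L_p(\Omega))\lessapprox m^{-\Gamma}$ on every $1$-regular domain. There is a Lipschitz domain, depending only on $d$, on which $\ro(\Ar,L_p(\Omega))\approx m^{-\Gamma}$.
\end{Theorem}

\begin{Theorem}\label{MT3}
Let $1\le\alpha\le2$ and
$$
\Gamma_\alpha:=\min\Bigl\{\sigma+\frac rd,\ \ \frac{\sigma+r}{d-1}+\sigma\Bigl(1-\frac1\alpha\Bigr),\ \ \frac{\alpha(\sigma+r)}{d-1}\Bigr\}.
$$
Then $\ro(\Ar,L_\infty(\Omega))\lessapprox m^{-\Gamma_\alpha}$ on every $\alpha$-regular domain. The relation $\ro(\Ar,L_\infty(\Omega))\approx m^{-\Gamma_\alpha}$ holds on some $\alpha$-regular domain depending only on $\alpha$ and $d$. For $\alpha=2$ it holds on every $2$-regular domain.
\end{Theorem}

For a ball in dimension $d\ge4$ all three regimes of Theorem \ref{MT3} occur. The transitions are at $\sigma=2r/(d(d-3))$ and $\sigma=2r/(d-3)$.

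The threshold $\alpha=d-1$ comes from a count. The boundary layer of thickness $h$ consists of $h^{-(d-1)/\alpha}$ nearly flat pieces. On the extremal domains each piece can be isolated by a function built from about $1/h$ exponentials, and each piece needs a sample. The upper bounds show that this obstruction and its refinement inside the pieces account for the whole loss.

Some cases remain open. When $\alpha<d-1$ we do not determine the exponent for $\Wab$ in general; Corollary \ref{C1} gives two-sided bounds for Lipschitz domains. Nor do we determine it for $\Ar$ when $1<\alpha<d-1$ and $p<\infty$. For $\alpha<1$ we prove only lower bounds. Our upper bounds are attained by any interpolant from the class, and we make no claim about greedy algorithms or computational cost.

\section{Historical remarks}\label{H}

For classes defined by smoothness the shape of the domain has little influence on the rate. Novak and Triebel \cite{NT} found the orders of the sampling numbers of isotropic Sobolev and Besov classes on bounded Lipschitz domains, and these orders are the same for all such domains. Theorems \ref{MT1} and \ref{MT2} show that this principle extends to structural classes in the plane and fails for $d\ge3$.

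Sparse approximation was brought into the study of $\ro$ by Jahn, Ullrich and Voigtlaender \cite{JUV} through $\ell_1$ minimization, and by Dai and Temlyakov \cite{DT1} through universal discretization. Besides \cite{T1,T2,ST}, weighted Wiener classes on the torus are treated in \cite{MSU,M}. The closest non-periodic result is due to Voigtlaender \cite{V}. He found, up to logarithms, the sampling numbers of Fourier-analytic Barron classes on a cube. This corresponds to $\beta=1$, where $\sigma=0$ and the exponents of Theorems \ref{MT2} and \ref{MT3} reduce to $\gamma$.

The restriction of an orthonormal system from a box to a subdomain is a standard tool of numerical analysis; see \cite{MH} for the trigonometric system and \cite{AH} for polynomials. These papers use linear least squares methods. Sums of a few exponentials with arbitrarily close frequencies are studied in \cite{CKPS,CCSW}. None of these works gives rates for classes with $\beta<1$ on a domain.

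Our proofs borrow three ideas. Reproduction of a sum of exponentials by a filter with a small $L_2$ norm, including a one-sided filter, comes from adaptive signal estimation \cite{JN,OHJN}. We construct our filter by the exponentiation device of McGehee, Pigno and Smith \cite{MPS}. The lower bounds for rough domains rest on Behrend's construction \cite{B}, which selects numbers whose digits lie on a sphere of high dimension. The number $h^{-(d-1)/2}$ of disjoint caps of a smooth body is familiar from approximation by polytopes; see \cite{AFM}.

\section{Some definitions and notations}\label{DN}

We write $x=(x',x_d)$, and $|x|$ is the Euclidean norm. For a function $g$ of $x'$ and a cube $Q\subset\R^{d-1}$ put
$$
D(x):=x_d-g(x'),\qquad \Pi(Q;s,t):=\{x:\ x'\in Q,\ s\le D(x)\le t\}.
$$
We call $D(x)$ the depth of $x$. By $\lambda Q$ we denote the dilation of $Q$ about its center.

\begin{Definition}\label{D1}
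A compact set $\Omega\subset(-\pi,\pi)^d$ is an $\alpha$-regular domain if it is a finite nonempty union of charts of the following form. After a rotation of coordinates, a chart is a set $\Pi(U;0,\ell)$, where $U$ is a closed cube, $\ell>0$, and $\Pi(2U;0,10\ell)\subset\Omega$. On $2U$, the function $g$ is H\"older of order $\alpha$ if $\alpha\le1$, and $\nabla g$ is H\"older of order $\alpha-1$ if $\alpha>1$.
\end{Definition}

Interior points of a domain are covered by charts with constant $g$. We fix $\chi\in C^\infty(\R)$ with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$.

Put $\kappa:=\min(a/2,1/4)$, and let $H\ge2$ be a parameter, which will be a power of $m$. For $F(x)=\int_{\R^d}e^{i(\omega,x)}d\mu(\omega)$ with a complex measure $\mu$ define
$$
\|F\|_{\cA}:=\int(1+|\omega|/H)^\kappa\,d|\mu|(\omega),\qquad
\|f\|_{\cA(E)}:=\inf\{\|F\|_\cA:\ F=f\text{ on }E\}.
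$$
This norm is invariant under translations and rotations and dominates the uniform norm. Its weight is submultiplicative and serves only to control very high frequencies. We use the convention $\hat\phi(\omega):=\int\phi(z)e^{i(\omega,z)}dz$.

\section{Some known results}\label{K}

Let $\bF$ be one of our classes. If $f_1,f_2\in\bF$, then $2^{-1/\beta}(f_1-f_2)\in\bF$. Recovery by an arbitrary interpolant from $\bF$, and comparison of $f$ with $-f$, give the standard relation
\begin{equation}\label{null}
z_m\le\ro(\bF,L_p(\Omega))\le2^{1/\beta}z_m,\qquad
z_m:=\inf_{\xi\subset\Omega,\ |\xi|\le m}\ \sup_{f\in\bF,\ f|_\xi=0}\|f\|_{L_p(\Omega)}.
\end{equation}
We also need Stechkin's inequality: if $c_1\ge c_2\ge\dots\ge0$, then
\begin{equation}\label{St}
\sum_{i>v}c_i\le v^{-\sigma}\Bigl(\sum_ic_i^\beta\Bigr)^{1/\beta}.
\end{equation}
Our only deep tool is the following theorem, which requires no orthogonality.

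\begin{Theorem}[{\cite[Theorem 1.1]{BDJR}}]\label{KT}
There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb C^M$ whose coordinates are bounded by $1$ in modulus. Let $s\ge1$, $Y\subset\{y:\|y\|_1\le\sqrt s\}$, $0<\delta<\delta_0$, and
$n\ge c_0\delta^{-2}s\log(eM)\log^2(s/\delta)$.
Then, with probability greater than $1-2\exp(-\delta^2n/s)$,
$$
\sup_{y\in Y}\Bigl|\frac1n\sum_{i=1}^n|\langle y,X_i\rangle|^2-\mathbb E|\langle y,X\rangle|^2\Bigr|
\le c_1\delta\Bigl(1+\sup_{y\in Y}\mathbb E|\langle y,X\rangle|^2\Bigr).
$$
\end{Theorem}

\section{New results}\label{N}

\subsection{Two lemmas}

The first lemma bounds the $L_2$ norm of a function vanishing at the samples by its $\cA$ norm. The second will give a bound in the opposite direction for functions which are close to sparse ones.

\begin{Lemma}\label{L1}
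Let $E\subset\Omega$ be a compact set of positive measure and $n\in\N$. There is a set of at most $n$ points of $E$ such that every $f$ vanishing on it satisfies
$$
\|f\|_{L_2(E)}^2\le C(d,\kappa)\,|E|\,n^{-1}\log^3(nH)\,\|f\|_{\cA(E)}^2 .
$$
\end{Lemma}

\begin{proof}
Consider the sums $P=\sum y_\omega e^{i(\omega,x)}$ over $\omega\in n^{-1}\Z^d$ with $|\omega|\le Hn^{1/\kappa}+d$. The number $M$ of frequencies satisfies $\log M\le C\log(nH)$. Let $X$ be the vector of values of these exponentials at a uniformly distributed point of $E$. Fix $\delta<\delta_0$ with $2c_1\delta\le1/2$, and put $s=cn/\log^3(nH)$ with a small $c$. We claim that for suitable points $\xi^i\in E$ and all $P$
\begin{equation}\label{disc}
\mathbb E|P|^2\le\frac2n\sum_{i=1}^n|P(\xi^i)|^2+\frac{\|y\|_1^2}{s}.
\end{equation}
This is trivial for $s<1$. For $s\ge1$ apply Theorem \ref{KT} to the set where $\|y\|_1^2\le s$ and $\mathbb E|P|^2\le1$. If $\mathbb E|P|^2>\|y\|_1^2/s$, normalize $P$ by $\mathbb E|P|^2=1$. Then $y$ lies in this set, and the sample mean of $|P|^2$ is at least $1/2$. This proves (\ref{disc}).

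Now let $\|F\|_\cA\le1$ and $F(\xi^i)=0$ for all $i$. Discard the frequencies with $|\omega|>Hn^{1/\kappa}$ and move each of the others to the nearest point of $n^{-1}\Z^d$. This gives $P$ with $\|y\|_1\le1$ and $|F-P|\le C/n$ on $\Omega$. It remains to use (\ref{disc}).
\end{proof}

\begin{Lemma}\label{L2}
For every $B\ge1$ there is $B'=B'(B,d)\ge B$ such that the following holds for large $m$ with $H=m^{B'}$. Let $T$ be a linear map of $\R^d$ with $\|T\|,\|T^{-1}\|\le m^B$. Let $S\subset\{|\omega|\le m^B\}$, and let $T^*S$ be covered by $v$ unit cubes, $1\le v\le m^B$. Put $V:=v(\log m)^{3d+3}$. Then there is a bounded function $\phi$, supported in $T([-1,1]^{d-1}\times[1/V,1])$, such that
\begin{equation}\label{f0}
|\hat\phi|\le4\ \text{ on }\R^d,\qquad|1-\hat\phi|\le m^{-B}\ \text{ on }S,
\end{equation}
and the operators $\Phi_\psi F(x):=\int\phi(z)\psi(z)F(x+z)\,dz$ satisfy
\begin{align}
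\|\Phi_\psi F\|_\cA&\le4\|\psi\|_\cA\|F\|_\cA,\label{f1}\\
\|\Phi_\psi F\|_\cA&\le\|\psi\|_\cA\,(V/|\det T|)^{1/2}\,\|F\|_{L_2(\R^d)}.\label{f2}
\end{align}
\end{Lemma}

\begin{proof}
Take a real even $\eta\in C_c^\infty((-1,1)^d)$ with $\hat\eta\ge0$ everywhere and $\hat\eta\ge1$ on $[-1,1]^d$. A multiple of the convolution square of a narrow even bump will do. Let $\eta_\delta:=\eta\mathbf1_{\{z_d>\delta\}}$. Then $2\operatorname{Re}\hat\eta_0=\hat\eta$ and $|\hat\eta_\delta-\hat\eta_0|\le C\delta$. Integration by parts gives
\begin{equation}\label{dec}
|\hat\eta_\delta(\omega)|\le C(1+|\omega'|)^{-d}(1+|\omega_d|)^{-1}.
\end{equation}
Put $\lambda:=(B+1)\log m$, $L:=\lceil\log^3m\rceil$ and $\delta:=(v\log^2m)^{-1}$. Choose a set $I\subset\Z^d$ of at most $v$ points, each of length at most $Cm^{2B}$, with $L^{-1}T^*S\subset I+[-1,1]^d$. Define
$$
\Theta(z):=2\lambda\,\eta_\delta(z)\sum_{k\in I}e^{-i(k,z)}.
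$$
For large $m$ we have $\operatorname{Re}\hat\Theta(\omega)\ge\lambda\sum_{k\in I}\hat\eta(\omega-k)-1$. Hence $\operatorname{Re}\hat\Theta\ge-1$ everywhere, and $\operatorname{Re}\hat\Theta\ge\lambda-1$ on $L^{-1}T^*S$. By (\ref{dec}) and by orthogonality on $[-\pi,\pi]^d$,
$$
|\hat\Theta|\le C\lambda\log(2v)\le C\log^2m,\qquad\|\Theta\|_2^2\le C\lambda^2v .
$$

Let $\phi_0:=-\sum_{l=1}^L(-\Theta)^{*l}/l!$, where the powers are convolution powers. It is supported in $[-L,L]^{d-1}\times[\delta,L]$. The function $1-\hat\phi_0$ is the Taylor polynomial of degree $L$ of $e^{-\hat\Theta}$. Since $|\hat\Theta|=o(L)$,
$$
|1-\hat\phi_0-e^{-\hat\Theta}|\le|\hat\Theta|e^{-L}.
$$
Thus $|\hat\phi_0|\le\min(4,3|\hat\Theta|)$ everywhere, and $|1-\hat\phi_0|\le m^{-B}$ on $L^{-1}T^*S$.

Set $\phi(z):=L^d|\det T|^{-1}\phi_0(LT^{-1}z)$, so that $\hat\phi(\omega)=\hat\phi_0(T^*\omega/L)$. The support condition and (\ref{f0}) follow. Moreover,
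$$
\int|\hat\phi|^2\le\frac{CL^d\lambda^2v}{|\det T|}\le\frac{V}{2|\det T|},\qquad
\int|\hat\phi|^2|\omega|^{1/2}d\omega\le m^{C(B,d)},
$$
where the second bound comes from $|\hat\phi_0|\le3|\hat\Theta|$ and (\ref{dec}). Since $2\kappa\le1/2$, a large $B'$ gives
$$
\int|\hat\phi|^2(1+|\omega|/H)^{2\kappa}d\omega\le V/|\det T|.
$$
The operator $\Phi_\psi$ multiplies $e^{i(\omega,x)}$ by $\widehat{\phi\psi}(\omega)=\int\hat\phi(\omega+\omega_1)\,d\mu(\omega_1)$, where $\mu$ represents $\psi$. This gives (\ref{f1}). For (\ref{f2}) use Minkowski's inequality and the submultiplicativity of the weight, and then the Cauchy--Schwarz inequality and Plancherel's theorem.
\end{proof}

\subsection{Upper bounds}

Let $1\le\alpha\le2$ and $\nu:=(d-1)/\alpha$. We approach the boundary in a fixed number $J$ of steps. For $1\le j\le J$ put
$$
\theta:=m^{1/(\nu J)},\qquad v_j:=\lceil m\theta^{j(1-\nu)}\rceil,\qquad R_j:=(m\theta^j)^{1/d},
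$$
$$
\tau_j:=\begin{cases}\theta\,v_j^{-\sigma-a},&\bF=\Wab,\\ v_j^{-\sigma}\max(R_j,\theta^{j-1})^{-r},&\bF=\Ar,\end{cases}
\qquad
q_j:=\begin{cases}1,&\alpha=1,\\ \theta^{j\nu},&\alpha>1.\end{cases}
$$
Constants below may depend on $J$. For large $m$ the number $\theta$ exceeds any fixed power of $\log m$.

\begin{Theorem}\label{UT}
Let $\Omega$ be $\alpha$-regular, $1\le\alpha\le2$, and $J\in\N$. For large $m$ there is a set $\xi\subset\Omega$ of at most $Cm\theta^{d+5}$ points such that every $f\in\bF$ vanishing on $\xi$ satisfies
$$
\|f\|_{L_p(\Omega)}\le C\max_{1\le i\le j\le J}\Bigl(\frac{q_j}{m\theta^j}\Bigr)^{1/p}\tau_i,\qquad2\le p\le\infty .
$$
\end{Theorem}

\begin{proof}
It suffices to estimate $f$ on one chart $\Pi(U;0,\ell)$. We use the coordinates of this chart, so that the frequencies lie in a rotated copy of $\Z^d$. Since $\nu\ge1/2$, we have $\theta^J\le m^2$, $v_j\le2m^3$, $R_j\le m^2$ and $\tau_j\ge cm^{-3\sigma-3r}$. Choose $B\ge5$ with $B\min(1,a/3)\ge3\sigma+3r$, and take $H$ from Lemma \ref{L2}. Put $K:=[r]+1$, fix an integer $N\ge\max(B\nu J,K+6)$, and set
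$$
h_j:=\ell N^{-1}\theta^{-j}\quad(0\le j\le J),\qquad w_j:=\theta^{-1-j/\alpha}.
$$

{\it Step 1. Sparse approximation.}
If $\bF=\Ar$ and $\theta^{j-1}>R_j$, let
$$
\Delta_jf(x):=\sum_{l=0}^K(-1)^l\binom Klf(x+lh_{j-1}e_d),
$$
where $e_d$ is the last coordinate vector. In all other cases, in particular for $j=1$, let $\Delta_jf:=f$. We claim that for $f\in\bF$ we have $\|\Delta_jf\|_\cA\le C$, and that there is a set $S\subset\{|k|\le m^B\}$ with two properties:
\begin{itemize}
\item $S$ has at most $2v_j$ points outside the ball $|k|\le R_j$;
\item the part of $\Delta_jf$ with frequencies outside $S$ has $\cA$ norm at most $C\tau_j$.
\end{itemize}
Indeed, for both classes $\sum_{|k|\ge t}|a_k|(1+|k|)^\kappa\le C(1+t)^{-a/3}$. This gives the first assertion and disposes of the frequencies with $|k|>m^B$. For the remaining frequencies the weight in $\|\cdot\|_\cA$ is at most $2$.

For $\Wab$ include in $S$ the largest cross $\bigcup_{\|s\|_1\le n}\rho(s)$ with at most $v_j$ points. The other coefficients have $\ell_\beta$ quasi-norm at most $Cv_j^{-a}(\log m)^C\le\theta v_j^{-a}$. For $\Ar$ with $\Delta_jf=f$ include all frequencies with $|k|\le R_j$. The other coefficients have quasi-norm at most $CR_j^{-r}$. In the remaining case the coefficients of $\Delta_jf$ are bounded by $\min(2,h_{j-1}|k|)^K|a_k|$. Since $K>r$, their quasi-norm is at most $Ch_{j-1}^r$. In each case add to $S$ the frequencies of the $v_j$ largest remaining coefficients and apply (\ref{St}).

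\smallskip
{\it Step 2. The cells.}
If $\alpha=1$, let $\cQ_j$ consist of the single cube $Q=(1+2^{-j})U$, and put $s_Q:=0$. If $\alpha>1$, let $\cQ_j$ consist of the cubes of half-side $\theta^{-j/\alpha}$ which are centered in $\theta^{-j/\alpha}\Z^{d-1}$ and meet $U$. In this case $s_Q$ is the value of $\nabla g$ at the center of $Q$. Put $\cQ_0:=\{2U\}$.

For $Q\in\cQ_j$, $j\ge1$, let $Q^{(n)}$ be the concentric cube with half-side increased by $nw_j$. For large $m$, the cube $Q^{(N)}$ lies in a cube of $\cQ_{j-1}$. Hence it lies in some $Q_i\in\cQ_i$ for each $i<j$. Also $|\cQ_j|\le Cq_j$ and $\sum_{Q\in\cQ_j}|Q^{(N)}|\le C$. Put $y(z):=z_d-(s_Q,z')$. The regularity of $g$ gives
\begin{equation}\label{flat}
|D(x+z)-D(x)-y(z)|\le C\theta^{-j-1}\le h_j/N
\end{equation}
whenever $x',x'+z'\in Q^{(N)}$ and $\|z'\|_\infty\le w_j$.

For $0\le n\le N$ define the increasing sets
$$
E_n=E_n(Q):=\Pi\bigl(Q^{(n)};\,b_n,\,(N+5n)h_{j-1}\bigr),
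$$
where $b_n:=(1-n/N)h_j$ if $j<J$, and $b_n:=0$ if $j=J$. These sets and their shifts by $lh_{j-1}e_d$, $0\le l\le K$, lie in $\Omega$. The sets $E_0(Q)$, $Q\in\cQ_j$, $1\le j\le J$, cover the chart.

\smallskip
{\it Step 3. The samples.}
In each $E_n(Q)$ choose $\lceil m\theta^{j+d+4}|E_N(Q)|\rceil$ points by Lemma \ref{L1}. Let $\xi$ consist of these points and their shifts by $lh_{j-1}e_d$, $0\le l\le K$. We have $\sum_{Q\in\cQ_j}|E_N(Q)|\le C\theta^{1-j}$ and $q_j\le m$, so $|\xi|\le Cm\theta^{d+5}$. If $f|_\xi=0$, then for $G=f$ and for $G=\Delta_jf$
\begin{equation}\label{samp}
\|G\|_{L_2(E_n)}\le(m\theta^{j+d+3})^{-1/2}\|G\|_{\cA(E_n)},\qquad0\le n\le N.
\end{equation}

\smallskip
{\it Step 4. Induction towards the boundary.}
Let $f\in\bF$ vanish on $\xi$, and put $\tau_j^*:=\max_{i\le j}\tau_i$. We prove by induction on $j$ that
\begin{equation}\label{ind}
\|f\|_{\cA(E_0(Q))}\le C\tau_j^*,\qquad Q\in\cQ_j .
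\end{equation}
Fix $Q\in\cQ_j$ and put $G:=\Delta_jf$. For $1\le i<j$ choose $F_i$ with $F_i=f$ on $E_0(Q_i)$ and $\|F_i\|_\cA\le C\tau_i^*$. For $j=1$ there is nothing to choose.

Let $T\zeta:=(w_j\zeta',\ w_j(s_Q,\zeta')+h_0\zeta_d)$. Since $\alpha\ge1$, we have
$(\theta^{-j/\alpha}R_j)^d\ge m\theta^{-j\nu}\ge1$.
Therefore the image under $T^*$ of the ball of radius $R_j$ is covered by
$$
C(1+w_jR_j)^{d-1}R_j\le C\theta^{-j\nu}R_j^d\le Cv_j
$$
unit cubes. Apply Lemma \ref{L2} to $T$ and to the set $S$ of Step 1, with $v=Cv_j$. Then
\begin{equation}\label{res}
V/|\det T|\le m\theta^{j+d},\qquad\|G-\Phi_1G\|_\cA\le Cm^{-B}+C\tau_j\le C\tau_j .
\end{equation}

On the support of $\phi$ we have $\|z'\|_\infty\le w_j$ and $h_0/V\le y(z)\le h_0$. Hence the functions
$$
\psi_j:=\chi\Bigl(\frac{y}{2h_{j-1}}\Bigr),\qquad
\psi_i:=\chi\Bigl(\frac{y}{2h_{i-1}}\Bigr)-\chi\Bigl(\frac{y}{2h_i}\Bigr)\quad(1\le i<j)
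$$
sum to $1$ there. Their $\cA$ norms are at most $C$, because $H\ge1/h_J$. Let $x\in E_n$ with $n<N$, and let $z$ belong to the support of $\phi$.

If $\psi_i(z)\ne0$ for some $i<j$, then $2h_i\le y(z)\le4h_{i-1}$. By (\ref{flat}), $h_i\le D(x+z)\le5h_{i-1}$. So the points $x+z+lh_{j-1}e_d$, $0\le l\le K$, lie in $E_0(Q_i)$, and $G(x+z)=\Delta_jF_i(x+z)$.

If $\psi_j(z)\ne0$, then $y(z)\le4h_{j-1}$, and we claim that $x+z\in E_{n+1}$. For $j<J$ this is immediate from (\ref{flat}). For $j=J$ we must also check that $D(x+z)\ge0$. Here $v_J\le2\theta^J$, so $y(z)\ge h_0/V$ exceeds the error $C\theta^{-J-1}$ in (\ref{flat}).

Consequently, on $E_n$,
$$
G=(G-\Phi_1G)+\sum_{i<j}\Phi_{\psi_i}(\Delta_jF_i)+\Phi_{\psi_j}(G\mathbf1_{E_{n+1}}).
$$
By (\ref{f1}), (\ref{f2}), (\ref{res}) and (\ref{samp}),
$$
\|G\|_{\cA(E_n)}\le C\tau_j^*+C(m\theta^{j+d})^{1/2}\|G\|_{L_2(E_{n+1})}
\le C\tau_j^*+\theta^{-1}\|G\|_{\cA(E_{n+1})}.
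$$
We iterate this for $n=0,\dots,N-1$. As $\|G\|_\cA\le C$ and $\theta^{-N}\le m^{-B}\le C\tau_j$, we obtain $\|G\|_{\cA(E_0)}\le C\tau_j^*$.

If $G=f$, this is (\ref{ind}). Otherwise $j\ge2$. For $x\in E_0(Q)$ and $1\le l\le K$ the point $x+lh_{j-1}e_d$ lies in $E_0(Q_{j-1})$. So on $E_0(Q)$ the function $f-G$ is a fixed linear combination of shifts of $F_{j-1}$, and (\ref{ind}) follows again.

\smallskip
{\it Step 5. Conclusion.}
By (\ref{ind}) and (\ref{samp}), on $\bigcup_{Q\in\cQ_j}E_0(Q)$ we have
$$
\|f\|_\infty\le C\tau_j^*,\qquad\|f\|_2^2\le Cq_j(m\theta^j)^{-1}(\tau_j^*)^2 .
$$
The inequality $\|f\|_p\le\|f\|_2^{2/p}\|f\|_\infty^{1-2/p}$ completes the proof.
\end{proof}

\subsection{Lower bounds}

For $0<t\le1$ define
$$
[F]_t:=\inf\Bigl(\sum_l\bigl(|c_l|(1+t|\omega_l|)^r\bigr)^\beta\Bigr)^{1/\beta},
$$
where the infimum is over representations $F=\sum_lc_le^{i(\omega_l,x)}$ with real frequencies. This quantity is submultiplicative, increasing in $t$, and invariant under rigid motions. Its $\beta$th power is subadditive.

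Fix $\varphi\in C_c^\infty((-\pi,\pi)^d)$ equal to $1$ on $\Omega$. The $k$th Fourier coefficient of $\varphi e^{i(\omega,x)}$ decays faster than any power of $|k-\omega|$. Also $1+|k|\le t^{-1}(1+t|\omega|)(1+|k-\omega|)$. Hence the periodic extension of $ct^r[F]_t^{-1}\varphi F$ belongs to $\Ar$.

Call a family of functions {\it disjoint} if at each point of $\Omega$ at most one of them is nonzero. In a disjoint family with more than $m$ members, some member vanishes at any $m$ given points of $\Omega$. For such a family (\ref{null}) gives
\begin{equation}\label{low}
\ro(\Ar,L_p(\Omega))\ge c\min_F\ t^r[F]_t^{-1}\|F\|_{L_p(\Omega)}.
\end{equation}

Our building blocks are the periodic bumps $u_{h,P}(y):=\sum_{l\in\Z}\chi((y-lP)/h)$, $P\ge5h$. Their Fourier coefficients have moduli $(h/P)|\hat\chi(2\pi lh/P)|$, so
\begin{equation}\label{bump}
[u_{h,P}]_h\le C(P/h)^\sigma .
\end{equation}
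Take $m+1$ disjoint translates of $\prod_{i=1}^du_{h,10}(x_i)$, $h=cm^{-1/d}$, inside a cube contained in $\Omega$. Then (\ref{low}) gives, on every $\alpha$-regular domain,
\begin{equation}\label{int}
\ro(\Ar,L_p(\Omega))\gg m^{-\gamma}.
\end{equation}
Here each of the $d$ variables costs a factor $h^{-\sigma}$. The next definition describes domains on which we pay for one variable only.

\begin{Definition}\label{D2}
A domain $\Omega$ is $\alpha$-exposed if there are $c>0$ and $w_n\to0$, with $\log w_{n+1}/\log w_n\to1$, such that the following holds. For $w=w_n$ and $h=w^\alpha$ there is a disjoint family of at least $w^{1-d+o(1)}$ functions $F$. Each of them equals $1$ on a rectangular box in $\Omega$ with sides $cw,\dots,cw,ch$. For every fixed $\beta$ and $r$ they satisfy $[F]_{\min(h,w)}\le h^{-\sigma}w^{-o(1)}$, uniformly over the family.
\end{Definition}

\begin{Lemma}\label{L3}
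If $\Omega$ is $\alpha$-exposed, then $\ro(\Ar,L_p(\Omega))\gtrapprox m^{-\gamma_2(\alpha)}$. If moreover $\alpha>1$, then $\ro(\Ar,L_p(\Omega))\gtrapprox m^{-\gamma_1(\alpha)}$.
\end{Lemma}

\begin{proof}
Given $m$, take the first $n$ for which the family has more than $m$ members. By the condition on $w_n$ we have $w^{d-1}\ge m^{-1-o(1)}$. The right side of (\ref{low}) is at least
$$
\min(h,w)^r\,h^\sigma\,(w^{d-1}h)^{1/p}\,w^{o(1)}=w^{(d-1)\gamma_2(\alpha)+o(1)}.
$$

Let $\alpha>1$, and put $M:=\lfloor cw/(15h)\rfloor$. In coordinates parallel to the sides of its box, replace each $F$ by the functions
$$
F(x)\prod_{i=1}^{d-1}u_{h,5hM}(x_i-5hl_i),\qquad l_i\in\{0,\dots,M-1\}.
$$
The new family is disjoint and has at least $h^{1-d+o(1)}$ members. Each of them equals $1$ on a subset of $\Omega$ of measure at least $c'h^d$. By (\ref{bump}) its quasi-norm $[\cdot]_h$ is at most $h^{-\sigma-o(1)}(w/h)^{(d-1)\sigma}$. Choosing $n$ for the new family, we get $h^{d-1}\ge m^{-1-o(1)}$. Now (\ref{low}) gives the bound
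$$
h^{r+\sigma+d/p+o(1)}(h/w)^{(d-1)\sigma}=h^{(d-1)\gamma_1(\alpha)+o(1)}.
$$
This proves the lemma.
\end{proof}

\begin{Lemma}\label{L4}
Every $2$-regular domain is $2$-exposed.
\end{Lemma}

\begin{proof}
The domain is a union of closed balls of a fixed radius $\rho$. Indeed, let $x$ lie in a chart, and let $\mathbf n$ be the upward unit normal to the graph over $x'$. If $|z-\rho\mathbf n|\le\rho$, then $(z,\mathbf n)\ge|z|^2/(2\rho)$. Since $\nabla g$ is Lipschitz, $D(x+z)\ge D(x)+(z,\mathbf n)-C|z|^2\ge0$ for small $\rho$.

For a unit vector $e$ let $M(e):=\max_{x\in\Omega}(x,e)$. Put $w=2^{-n}$ with $n$ large, $h=w^2$, and
$$
F_e(x):=u_{h,10d}\bigl((x,e)-M(e)\bigr).
$$
Then $[F_e]_h\le Ch^{-\sigma}$. If $x\in\Omega$ and $F_e(x)\ne0$, then $(x,e)\ge M(e)-2h$. Let $x_0$ be the center of a ball of radius $\rho$ which lies in $\Omega$ and contains $x$. Since $M(e)\ge(x_0,e)+\rho$, we get $(x-x_0,e)\ge\rho-2h$, and so $|x-x_0-\rho e|^2\le4\rho h$.

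Therefore a maximal $5w\rho^{-1/2}$-separated set of directions gives a disjoint family, and it has at least $cw^{1-d}$ members. Finally, take a ball of radius $\rho$ in $\Omega$ containing a point where $M(e)$ is attained. We have $F_e=1$ on its cap of height $h$, and this cap contains the required box.
\end{proof}

On a rough boundary we need many more pieces than there are caps, so they cannot be isolated by ridge functions. We use convexity in a space of high dimension instead.

\begin{Lemma}\label{L5}
For $n\ge2$ put $w_n:=4^{-n}(8n)^{-n-2}$. There are finite families $\mathcal I_n$ of closed intervals of length $2w_n$ in $(0,1/2)$, and functions $F_I$, $I\in\mathcal I_n$, with the following properties.

{\rm(a)} The intervals of $\bigcup_n\mathcal I_n$ are pairwise disjoint, and $|\mathcal I_n|\ge w_n^{-1+o(1)}$.

{\rm(b)} $F_I=1$ on $I$, and $F_I=0$ on all other intervals of $\bigcup_n\mathcal I_n$.

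{\rm(c)} $\max_{I\in\mathcal I_n}[F_I]_{w_n}\le w_n^{-o(1)}$ for every fixed $\beta$ and $r$.
\end{Lemma}

\begin{proof}
Put $q:=8n$ and $\delta:=q^{-n-2}$. For $t\in\R$ define $y(t)\in[-1/2,1/2)^n$ by $y_j(t)\equiv q^{j-1}t\pmod1$. Consider the $n^n$ numbers $z=\sum_{j=1}^nz_jq^{-j}$ with digits $0\le z_j<n$. They satisfy $y(z)\in[0,1/8)^n$. Looking at the last digit in which $z$ and $z'$ differ, we see that $|y(z)-y(z')|\ge1/q$ for $z\ne z'$.

By the pigeonhole principle there is a set $Z$ of at least $n^n/(nq^2)$ of these numbers on which $|y(z)|^2$ varies by at most $1/(2q^2)$. For $z\in Z$ put
$$
\Lambda_z(t):=16q^2\bigl(y(z),\,y(z)-y(t)\bigr).
$$
Then $\Lambda_z(z)=0$. For $z'\in Z\setminus\{z\}$ we have
$$
q^3/32\ge\Lambda_z(z')=8q^2\bigl(|y(z)-y(z')|^2+|y(z)|^2-|y(z')|^2\bigr)\ge4 .
$$
If $z'\in Z$ and $|t-z'|\le\delta$, then $|y_j(t)-y_j(z')|\le q^{-3}$, and therefore $|\Lambda_z(t)-\Lambda_z(z')|\le1/4$. It follows that
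$$
P_z(t):=u_{1,q^3}(\Lambda_z(t))\prod_{j=1}^n\chi(5y_j(t))
$$
equals $1$ for $|t-z|\le\delta$, and vanishes for $|t-z'|\le\delta$ if $z'\in Z\setminus\{z\}$.

We estimate $[P_z]_\delta$. For real $\mu$, the function $e^{i\mu\Lambda_z(t)}\prod_j\chi(5y_j(t))$ is a unimodular constant times $\prod_j\chi(5y_j(t))e^{i\lambda_jy_j(t)}$, where $|\lambda_j|\le2q^2|\mu|$. Expansion on $[-1/2,1/2)$ gives
$$
\chi(5y_j(t))e^{i\lambda_jy_j(t)}=\frac15\sum_{k_j\in\Z}\hat\chi\Bigl(\frac{\lambda_j-2\pi k_j}5\Bigr)e^{2\pi ik_jq^{j-1}t}.
$$
The frequency $\omega=2\pi\sum_jk_jq^{j-1}$ of a term of the product satisfies
$$
1+\delta|\omega|\le(1+|\mu|)\prod_{j=1}^n(1+|\lambda_j-2\pi k_j|).
$$
As $\hat\chi$ decays rapidly, the product has quasi-norm $[\cdot]_\delta$ at most $C^n(1+|\mu|)^r$. Summing over the Fourier series of $u_{1,q^3}$ and using (\ref{bump}), we obtain $[P_z]_\delta\le C^nq^{3\sigma}$.

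Let $\mathcal I_n$ consist of the intervals $I=4^{-n}[1+z-\delta,1+z+\delta]$, $z\in Z$. They are disjoint and lie in $4^{-n}[3/4,5/4]$. Put
$$
F_I(x):=u_{4^{-n-1},10}(x-4^{-n})\,P_z(4^nx-1).
$$
The first factor equals $1$ on the intervals of $\mathcal I_n$ and $0$ on those of the other families. This gives (b). By (\ref{bump}), $[F_I]_{w_n}\le C^nq^{3\sigma}$ with a larger $C$. Since $\log(1/w_n)\sim n\log n$, both (a) and (c) follow.
\end{proof}

\begin{Theorem}\label{LT}
For every $d\ge2$ and $0<\alpha\le2$ there is a domain which is $\alpha$-regular and $\alpha$-exposed. For $\alpha=1$ it is the closure of a Lipschitz domain.
\end{Theorem}

\begin{proof}
Let $\Omega_0\subset(-\pi,\pi)^d\cap\{x_d\ge0\}$ be a convex body with $C^\infty$ boundary containing $[-1,1]^{d-1}\times\{0\}$. For each $n\ge2$ and each cube $Q=I_1\times\dots\times I_{d-1}$ with $I_i\in\mathcal I_n$ put
$$
g_Q(x'):=5w_n^\alpha\prod_{i=1}^{d-1}\chi\bigl(2(x_i-t_i)/w_n\bigr),
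$$
where $t_i$ is the center of $I_i$. Let $g$ be the sum of the $g_Q$ over all $n$ with $5w_n^\alpha\le1$. The summands have disjoint supports and uniformly bounded H\"older norms of the kind required in Definition \ref{D1}. Hence $g$ has the same regularity, and
$$
\Omega:=\Omega_0\cup\{x:\ x'\in[-1,1]^{d-1},\ -g(x')\le x_d\le0\}
$$
is the closure of a domain with a boundary of this class.

With $h=w_n^\alpha$ put
$$
F_Q(x):=u_{h,10}(x_d+3h)\prod_{i=1}^{d-1}F_{I_i}(x_i).
$$
Let $x\in\Omega$ and $F_Q(x)\ne0$. Then $x_d<0$, so $x'$ lies in one of our cubes. By Lemma \ref{L5}(b) this cube is $Q$. So the $|\mathcal I_n|^{d-1}$ functions $F_Q$ with a given $n$ form a disjoint family. Each equals $1$ on the box $|x_i-t_i|\le w_n/2$, $-4h\le x_d\le-2h$, which lies in $\Omega$. The bound for $[F_Q]_{\min(h,w_n)}$ follows from (\ref{bump}) and Lemma \ref{L5}(c).
\end{proof}

\subsection{Proofs of the main theorems}

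If $k\in\rho(s)$ and $\|s\|_1=j\ge1$, then $\|k\|_\infty\ge2^{j/d-1}$. Hence $c\mathbf A^{r'}_\beta\subset\Wab$ for every $r'>ad$. Letting $r'\to r$, we see that (\ref{int}) and Lemma \ref{L3} also hold for $\Wab$, in the sense of $\gtrapprox$.

In Theorem \ref{UT} the number $J$ is arbitrary, and $\theta=m^{1/(\nu J)}$. So powers of $\theta$ with exponents independent of $J$ do not affect a bound of the form $\lessapprox$, whether they occur in the number of points or in the error. We pass to $\ro$ by (\ref{null}) and write $\theta^j=m^u$, $0\le u\le1/\nu$.

\begin{proof}[Proof of Theorem \ref{MT1}]
If $\alpha\ge d-1$, then $\nu\le1$, $v_j\ge m$ and $q_j\le\theta^j$. For both classes $\tau_j\le\theta m^{-\sigma-a}$. Theorem \ref{UT} and (\ref{int}) give (i). Part (ii) follows from Lemma \ref{L3}, Theorem \ref{LT} and Lemma \ref{L4}. The coefficient of $\sigma$ in $\gamma_2(\alpha)$ is $\alpha/(d-1)<1$, so $\gamma_2(\alpha)<\gamma$ for small $\beta$.
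\end{proof}

For $\Ar$ we have $\tau_j\le\theta^rm^{-e(u)}$, where
$$
e(u):=\sigma\bigl(1-(\nu-1)u\bigr)+r\max\Bigl\{\frac{1+u}d,\,u\Bigr\}.
$$
This function is piecewise linear, with its only break at $u=1/(d-1)$.

\begin{proof}[Proof of Theorem \ref{MT2}]
Here $\nu=d-1$ and $q_j=1$, so the maximum in Theorem \ref{UT} is attained with $i=j$. We obtain the exponent $\min_u\{e(u)+(1+u)/p\}$, where $0\le u\le1/(d-1)$. The function in braces is linear on this interval, and its values at the endpoints are the two terms of $\Gamma$. On the domain of Theorem \ref{LT} the matching lower bound follows from (\ref{int}) and Lemma \ref{L3}, since $\gamma_2(1)=(\sigma+r+d/p)/(d-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT3}]
For $p=\infty$ Theorem \ref{UT} gives the exponent $\min_ue(u)$. The values of $e$ at $0$, $1/(d-1)$ and $\alpha/(d-1)$ are the three terms of $\Gamma_\alpha$. They equal $\gamma$, $\gamma_1(\alpha)$ and $\gamma_2(\alpha)$, and $\gamma_1(1)=\gamma_2(1)$. So (\ref{int}) and Lemma \ref{L3} give the matching lower bound on every domain which is also $\alpha$-exposed. It remains to use Theorem \ref{LT} and Lemma \ref{L4}.
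\end{proof}

The proof of Theorem \ref{MT2} with $\tau_j=\theta v_j^{-\sigma-a}$ gives the following bounds for the hyperbolic classes.

\begin{Corollary}\label{C1}
Let $2\le p\le\infty$, let $\Gamma$ be as in Theorem \ref{MT2} with $r=ad$, and put
$\Gamma':=\min\{\gamma,\ (\sigma+a+d/p)/(d-1)\}$.
Then $\ro(\Wab,L_p(\Omega))\lessapprox m^{-\Gamma'}$ on every $1$-regular domain, and $\ro(\Wab,L_p(\Omega))\gtrapprox m^{-\Gamma}$ on some Lipschitz domain.
\end{Corollary}

We have $0\le\Gamma-\Gamma'\le a$ for all $\beta$. Thus for both kinds of classes the exponent on the worst Lipschitz domain is $\sigma/(d-1)+O(1)$ as $\beta\to0$, compared with $\sigma+O(1)$ on the torus.

\end{document}
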